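\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Cdb}{C_{\mathrm{db}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\paren}[1]{\left(#1\right)}

\title{Lipschitz Regression Beats the Minimax Rate\\
Exactly When the Data Lie on Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a doubling marginal $\mu$, the minimax rate of Lipschitz regression is
determined by the masses of balls. The functions that witness this rate change
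with the sample size. We ask whether any one function must be learned this
slowly, and show that the masses of balls do not decide the question. Some
regressor converges faster than the minimax rate at every Lipschitz function if
and only if $\mu$ gives no mass to purely $1$-unrectifiable sets. In general, the
best achievable constant is comparable to the largest mass of such a set.

We also determine when $k$-NN regression achieves this gain. For a measure in
Euclidean space whose balls have mass of order $r^d$, the best $k$ gives error
$o(n^{-2/(2+d)})$ at every Lipschitz function if and only if the measure is
$d$-rectifiable. If neighborhoods are stretched in one direction, chosen on
held-out data, then $k$-NN achieves the gain whenever any regressor does.
\end{abstract}

\section{Introduction}
We study how fast a fixed Lipschitz function can be learned from noisy samples
when the inputs follow a doubling measure $\mu$ on a metric space. The worst case
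over functions is well understood. Kpotufe \cite{K11} showed that $k$-NN
regression converges at a query $x$ at a rate governed by the masses of balls
around $x$. He also showed that if balls of radius $r$ have mass of order $r^d$,
then the minimax rate is $n^{-2/(2+d)}$, whatever the space. In this sense a
manifold and a Cantor set of the same dimension are equally hard.

That lower bound picks a new hard function for each sample size $n$, while a
learner who keeps collecting data faces a single function. In Euclidean settings
the distinction is known to matter. Brown, Low and Zhao \cite{BLZ} showed that,
over Sobolev classes, one estimator can have risk of smaller order than the
minimax rate at \emph{every} function. Accordingly, the classical lower bound for
a fixed function on the cube carries a factor that vanishes arbitrarily slowly
\cite[Theorem 3.3]{GKKW}. We ask on which spaces this happens. If it is possible
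on some spaces of dimension $d$ and impossible on others, then there is more to
the hardness of regression than intrinsic dimension.

We give a complete answer for doubling measures. Let $u(\mu)$ be the largest mass
of a set that meets every curve in zero length, where curves are allowed to have
gaps. We first show that every regressor, at a typical Lipschitz function,
infinitely often pays a constant times $u(\mu)$ times the minimax rate. We then
construct a regressor that asymptotically pays no more than this, up to the
constant. The minimax rate can therefore be beaten at every Lipschitz function
exactly when $u(\mu)=0$. Finally we turn to $k$-NN regression, for measures of
exact dimension $d$ in $\real^D$. With the best $k$, it beats the minimax rate
exactly when $\mu$ is $d$-rectifiable, which is a much stronger condition. A
variant with elongated neighborhoods needs only $u(\mu)=0$, and uses no knowledge
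of $\mu$.

\subsection{Discussion}
Fix an integer $d\geq2$ and consider two spaces with their uniform measures. The
first is the torus $(\real/\mathbb{Z})^d$ with the $\ell_\infty$ metric. The
second is the circle $\real/\mathbb{Z}$ with the metric
$\frac12(2\abs{x-y})^{1/d}$. In both, every ball of radius $r\leq1/2$ has mass
exactly $(2r)^d$. Analyses based on the masses of balls, such as \cite{K11,KG13},
cannot tell them apart. Yet the minimax rate can be beaten at every Lipschitz
function on the first space, and not on the second.

The gain on the torus is a case of the Sobolev phenomenon above, and we claim no
novelty for it. One might guess from it that the gain requires a full
differentiable structure. In fact one direction is enough, and the dimension need
not be an integer. Along a curve, a Lipschitz function is almost everywhere close
to affine at small scales. Labels can then be pooled over a long thin tube, which
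reduces variance at almost no cost in bias. The difficulty is that in a general
space nearby curves need not stay close, and the amount of data can vary wildly
along a single curve. Where there are no curves, a Lipschitz function can be
flattened by an arbitrarily small perturbation. This frees its Lipschitz constant
for new oscillations at a smaller scale, and the process can be repeated forever.

Our geometric tools are borrowed. Decompositions of measures into curves are known
as Alberti representations \cite{B15,AM}, and flattening on unrectifiable sets is
due to Bate \cite{B20} (see also \cite{AGPP}). Merlo \cite{M26} and Bate
\cite{B26} recently related rectifiability to the local affine approximation of
Lipschitz functions; these are the closest geometric relatives of our Theorem
\ref{theo:knn}. On the statistical side, rates for a fixed distribution are the
subject of universal learning \cite{BHMHY,HM26}, which classifies concept classes
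over all marginals, whereas we classify marginals. Elongated neighborhoods appear
in \cite{HT}, where their direction is determined by the target function. Here a
good direction is supplied by the marginal, and works for all targets at once. We
know of no earlier work that connects regression rates at a fixed function to
rectifiability.

\section{Setup}
Throughout, $(\X,\rho)$ is a compact metric space of diameter at most $1$, and
balls are closed. The marginal $\mu$ is a Borel probability measure that is
\emph{doubling}: $0<\mu(B(x,2r))\leq\Cdb\,\mu(B(x,r))$ for all $x\in\X$ and
$r>0$. We write $\norm{\cdot}$ for the norm of $L^2(\mu)$, $\Hs^d$ for Hausdorff
measure, and $\abs{I}$ for the Lebesgue measure of $I\subset\real$.

\subsection{Regression function and risk}
We observe $n$ i.i.d.\ pairs $(X_i,Y_i)$ with $X_i\sim\mu$ and
$Y_i=f(X_i)+\xi_i$, where the $\xi_i$ are independent standard Gaussians and $f$
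is Lipschitz. A \emph{regressor} is a sequence of estimates $f_n(x)$, jointly
measurable in the sample and in $x$. As in the lower bound of \cite{K11}, it may
depend on $(\X,\rho,\mu)$. We denote by $\Lip_1$ the complete metric space of
$1$-Lipschitz functions under the uniform distance. A subset is \emph{residual} if
it contains a countable intersection of dense open sets. Residual sets are dense
by Baire's theorem.

An average of the labels in $B(x,r)$ has squared bias of order $r^2$ and variance
of order $1/(n\mu(B(x,r)))$. These balance at
\[
 \ell_n(x)=\min\{r>0:\ n r^2\mu(B(x,r))\geq1\},
\]
so $\ell_n^2(x)$ is the local rate at $x$. The function $\ell_n$ is
$1$-Lipschitz, since $B(x,r)\subset B(x',r+\rho(x,x'))$. It decreases to $0$
pointwise, hence uniformly. From the definition, for $n'\leq n$,
\begin{equation}\label{eq:ell}
 n\ell_n^2(x)\,\mu(B(x,\ell_n(x)))\geq1,\qquad
 n\ell_n^2(x)\,\mu(B(x,\ell_n(x)/2))<4,\qquad
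 \ell_{n'}\leq\sqrt{n/n'}\,\ell_n .
\end{equation}
We measure the error at each point in units of the local rate.

\begin{definition}
Let $\norm{g}_n^2=\int g^2\ell_n^{-2}\,d\mu$. The {\bf relative risk} of a
regressor at $f$ is $R_n(f)=\E\norm{f_n-f}_n^2$. The regressor {\bf beats the
minimax rate} if $R_n(f)\to0$ for every Lipschitz $f$.
\end{definition}

For every doubling measure, the minimax value of $R_n$ over $1$-Lipschitz
functions bounded by $1$ is of constant order; this follows from Lemma
\ref{lem:bumps} and equation \eqref{eq:base} below. We call $\mu$
\emph{$d$-regular}, for $d>0$, if
\[
 C_\mu^{-1}r^d\leq\mu(B(x,r))\leq C_\mu r^d\qquad(x\in\X,\ 0<r\leq1).
\]
This is the setting of the minimax theorem of \cite{K11}. Here $\ell_n$ is of
order $n^{-1/(2+d)}$, so beating the minimax rate simply means that
$\E\norm{f_n-f}^2=o(n^{-2/(2+d)})$ for every Lipschitz $f$.

\subsection{Plain and stretched $k$-NN estimates}
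We use the weighted estimate of \cite{K11}. Fix a nonincreasing kernel
$K:[0,\infty)\to[0,\infty)$ that is positive on $[0,1]$ and zero beyond, and put
$\kappa=K(0)/K(1)$. Let $r_k(x)$ be the $k$-th smallest of the distances
$\rho(x,X_i)$. Then $f_{n,k}(x)=\sum_iw_i(x)Y_i$, where the weights sum to one and
are proportional to $K(\rho(x,X_i)/r_k(x))$. Note that
$\sum_iw_i^2\leq\max_iw_i\leq\kappa/k$.

Suppose $\X\subset\real^D$. For a unit vector $v$ and $M\geq1$, let
$T_{v,M}\,y=y-(1-1/M)\langle y,v\rangle v$. Given a field of unit vectors $v(x)$,
the \emph{stretched} estimate $f_{n,k}^{v,M}(x)$ is defined in the same way from
the distances $|T_{v(x),M}(X_i-x)|$. Its neighborhoods are ellipsoids that are $M$
times longer in the direction $v(x)$.

\subsection{Notions of rectifiability}
\begin{definition}
A {\bf fragment} is a bi-Lipschitz map $\gamma$ from a compact subset of $[0,1]$
into $\X$. A Borel set $S\subset\X$ is {\bf purely $1$-unrectifiable} if
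$|\gamma^{-1}(S)|=0$ for every fragment $\gamma$. The {\bf unrectifiable mass}
$u(\mu)$ is the supremum of $\mu(S)$ over such sets.
\end{definition}

By \cite[Lemma 4 and Theorem 7]{Ki}, such a set $S$ also satisfies
$\Hs^1(\gamma(F))=0$ for every Lipschitz map $\gamma$ from a compact set
$F\subset\real$ into $S$.

Here are some examples. On $[0,1]$, the number $u(\mu)$ is the mass of the
singular part of $\mu$. On the torus, $u(\mu)=0$ by Fubini's theorem. For $1<d<2$,
the product of a segment and a Cantor set of dimension $d-1$ has $u(\mu)=0$ for
the same reason, while the product of two Cantor sets of dimension $d/2$ has
$u(\mu)=1$. Finally, $u(\mu)=1$ whenever the metric is a power $\alpha<1$ of
another metric. Indeed, near a density point of the domain of a fragment, the
triangle inequality along $N$ nearly equal steps would bound $N^{1-1/\alpha}$ from
below. This last example includes the circle of the introduction, and it covers
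H\"older functions of any exponent $\alpha<1$.

\begin{definition}
A $d$-regular measure $\mu$ on $\X\subset\real^D$ is {\bf $d$-rectifiable} if $d$
is an integer and $\mu$-almost all of $\X$ is covered by countably many Lipschitz
images of $\real^d$.
\end{definition}

\section{Overview of results}

\subsection{A fixed hard function}
On the unrectifiable part of the space, the minimax rate is paid by a single
function, and indeed by a typical one.

\begin{theorem}\label{theo:lower}
Let $\mu$ be doubling and fix any regressor. For all $f$ in a residual subset of
$\Lip_1$,
\[
 \limsup_{n\to\infty}R_n(f)\geq\frac{u(\mu)}{600\,\Cdb^3}.
\]
Moreover, given positive numbers $b_n\to0$, we have $\limsup_nR_n(f)/b_n=\infty$
for all $f$ in a residual subset of $\Lip_1$.
\end{theorem}

The second statement extends the Lipschitz case of \cite[Theorem 3.3]{GKKW} to
doubling measures. The first removes the vanishing factor whenever $u(\mu)>0$.

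\subsection{Smoothing along curves}
The rest of the space asymptotically costs nothing.

\begin{theorem}\label{theo:upper}
Let $\mu$ be doubling. There is a regressor such that, for every $\lambda>0$ and
every $\lambda$-Lipschitz $f$,
\[
 \limsup_{n\to\infty}R_n(f)\leq(\lambda^2+2)\,u(\mu).
\]
\end{theorem}

Together the two theorems answer our question.

\begin{corollary}
For every doubling measure,
\[
 \frac{u(\mu)}{600\,\Cdb^3}\leq
 \inf_{\{f_n\}}\ \sup_{f\in\Lip_1}\ \limsup_{n\to\infty}R_n(f)\leq3\,u(\mu).
\]
Some regressor beats the minimax rate if and only if $u(\mu)=0$.
\end{corollary}

When $u(\mu)=0$, the second part of Theorem \ref{theo:lower} shows that the
convergence $R_n(f)\to0$ has no rate valid for all $f$.

\subsection{When $k$-NN regression beats the minimax rate}
The regressor of Theorem \ref{theo:upper} is built from $\mu$. For regular
measures in Euclidean space, nearest neighbors can take its place. Fix a list
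$v^1,v^2,\ldots$ of fields of unit vectors on $\real^D$ such that, under any Borel
probability measure, every Borel unit field is an almost everywhere limit of
fields from the list. For instance, take all fields with values in a countable
dense subset of the sphere that are constant on each of finitely many dyadic cubes
and on the complement of their union.

\begin{quote}
{\bf Hold-out $k$-NN:} On the first $\lceil n/2\rceil$ samples, compute the $k$-NN
estimates for $k=1,2,4,\ldots$, and clip them to $[-\ln n,\ln n]$. Return the one
with least squared error on the remaining samples.

{\bf Stretched hold-out $k$-NN:} Do the same with the stretched estimates, ranging
also over integers $M\leq\ln n$ and fields $v^j$ with $j\leq\ln n$.
\end{quote}
Neither procedure uses $\mu$, $d$ or the Lipschitz constant.

\begin{theorem}\label{theo:knn}
Let $\mu$ be $d$-regular on $\X\subset\real^D$.
\begin{enumerate}
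\item[(a)] If $\mu$ is $d$-rectifiable, then hold-out $k$-NN beats the minimax
rate, and $\min_k\E\norm{f_{n,k}-f}^2=o(n^{-2/(2+d)})$ for every Lipschitz $f$.
\item[(b)] Otherwise there is a Lipschitz function $f$ such that
\[
 \limsup_{n\to\infty}\ n^{2/(2+d)}\min_{1\leq k\leq n}\E\norm{f_{n,k}-f}^2>0 .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{theo:stretch}
Let $\mu$ be $d$-regular on $\X\subset\real^D$. If $u(\mu)=0$, then stretched
hold-out $k$-NN beats the minimax rate.
\end{theorem}

There are thus three kinds of regular data. On rectifiable data, plain $k$-NN
beats the minimax rate. On data such as a segment times a Cantor set, it fails to
do so even when $k$ is chosen with knowledge of $f$, but stretched $k$-NN
succeeds. On data with $u(\mu)>0$, every regressor fails.

\section{Analysis}
The upper bounds select among candidates using the following standard type of
inequality, which is proved in the appendix.

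\begin{lemma}[Hold-out]\label{lem:holdout}
Let $w:\X\to[0,W]$, and let $f,g_1,\ldots,g_J$ be fixed functions bounded in
absolute value by $b\geq1$. Put $L_j=\int w\,(g_j-f)^2d\mu$. If $\hat\jmath$
minimizes $\sum_iw(X_i)(Y_i-g_j(X_i))^2$ over $N$ samples, then
$\E L_{\hat\jmath}\leq2\min_jL_j+8JWb^2/N$.
\end{lemma}

The lower bounds use Baire's theorem. For fixed $n$, the risk at $f$ is the
integral of a nonnegative loss against the Gaussian likelihood. By Fatou's lemma
it is lower semicontinuous in $f$. Hence the set of $f$ at which the risk exceeds
a given number is open.

\subsection{A fixed hard function}
We start with Assouad's argument, applied around an arbitrary function.

\begin{lemma}[Bumps]\label{lem:bumps}
Fix a regressor, $n\geq1$, a compact set $S\subset\X$, a continuous $f_0$, and
$0<a\leq1$. There is an $(a/2)$-Lipschitz function $g$, bounded by
$\norm{\ell_n}_\infty$ and vanishing at distance more than $\norm{\ell_n}_\infty$
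from $S$, such that $R_n(f_0+g)\geq a^2\mu(S)/(534\,\Cdb^3)$.
\end{lemma}
\begin{proof}
Write $\ell=\ell_n$. By compactness and Vitali's covering lemma, there is a finite
set $Z\subset S$ such that the balls $B_z=B(z,\ell(z)/2)$, $z\in Z$, are disjoint
and the balls $B(z,2\ell(z))$ cover $S$. Let
\[
 g_z(x)=\frac a4\paren{\frac{\ell(z)}2-\rho(x,z)}_+,\qquad
 g_\sigma=\sum_{z\in Z}\sigma_zg_z,\qquad\sigma\in\{-1,1\}^Z .
\]
At most two bumps contribute to $g_\sigma(x)-g_\sigma(y)$, so $g_\sigma$ is
$(a/2)$-Lipschitz. It also has the required size and support.

On $B(z,\ell(z)/4)$ we have $g_z\geq a\ell(z)/16$ and $\ell\leq5\ell(z)/4$.
Therefore
\[
 \sum_z\norm{g_z}_n^2\geq\frac{a^2}{400}\sum_z\mu(B(z,\ell(z)/4))
 \geq\frac{a^2\mu(S)}{400\,\Cdb^3}.
\]
Fix all signs but $\sigma_z$. By \eqref{eq:ell}, the two resulting laws of the
sample have Kullback--Leibler divergence $2n\norm{g_z}^2\leq1/8$. By Pinsker's
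inequality their total variation distance is at most $1/4$. For any estimate, the
two corresponding losses on $B_z$ add up to at least $2\norm{g_z}_n^2$. So the
expected loss on $B_z$, averaged over $\sigma_z$, is at least
$\frac34\norm{g_z}_n^2$. Sum over $z$ and take the worst $\sigma$.
\end{proof}

To add these bumps to a given $f\in\Lip_1$, we must first make room for them. Say
that a pair $x,y$ is \emph{$\tau$-near $S$} if both points lie in a ball
$B(z,\tau)$ with $z\in S$. The next lemma is a version of results in
\cite{B20,AGPP}. A short proof is given in the appendix.

\begin{lemma}[Flattening]\label{lem:flat}
Let $S$ be compact and purely $1$-unrectifiable, $f\in\Lip_1$ and $\eta>0$. There
are $\tau>0$ and $f_1\in\Lip_1$ such that $\norm{f-f_1}_\infty\leq\eta$, and
$\abs{f_1(x)-f_1(y)}\leq\rho(x,y)/2$ for all pairs that are $\tau$-near $S$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
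For the first statement we may assume $u(\mu)>0$. Let $S$ be compact and purely
$1$-unrectifiable with $\mu(S)>0$. We claim that for each $N$ the open set
\[
 O_N=\{f\in\Lip_1:\ R_n(f)>\mu(S)/(600\,\Cdb^3)\text{ for some }n\geq N\}
\]
is dense. Given $f\in\Lip_1$ and $0<\eta<1$, take $f_1$ and $\tau\leq1$ from Lemma
\ref{lem:flat}, and put $f_0=(1-\eta)f_1$. Pick $n\geq N$ with
$\norm{\ell_n}_\infty\leq\eta\tau/4$, and take $g$ from Lemma \ref{lem:bumps} with
$a=1$.

We check that $f_0+g$ is $1$-Lipschitz on any pair $x,y$. If $\rho(x,y)>\tau/2$,
then $\abs{g(x)-g(y)}\leq\eta\rho(x,y)$, and $f_0$ is $(1-\eta)$-Lipschitz. If
$\rho(x,y)\leq\tau/2$, then either $g$ vanishes at both points or the pair is
$\tau$-near $S$. In the latter case $f_0$ and $g$ each change by at most
$\rho(x,y)/2$. Thus $f_0+g\in O_N$. Its distance to $f$ is at most
$\eta(\norm{f}_\infty+2)$, which proves the claim.

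Hence $\bigcap_NO_N$ is residual. By inner regularity there is a sequence of such
sets $S$ with $\mu(S)\to u(\mu)$. Intersecting over this sequence gives the first
statement.

For the second, apply Lemma \ref{lem:bumps} with $S=\X$, $f_0=(1-\eta)f$ and
$a=\eta$. Then $f_0+g\in\Lip_1$, and $R_n(f_0+g)>Nb_n$ once $n$ is large. So the
open set of $f$ with $R_n(f)>Nb_n$ for some $n\geq N$ is dense. Intersect over
$N$.
\end{proof}

\subsection{Smoothing along curves}
Outside a purely $1$-unrectifiable set, a draw from $\mu$ can be produced by
drawing a fragment and then a time on it. This is an Alberti representation (see
\cite{B15}). The form we need is derived in the appendix.

\begin{lemma}[Decomposition]\label{lem:decomp}
There is a Borel partition $\X=S\cup G$ with $S$ purely $1$-unrectifiable such
that, if $\mu(G)>0$, the following objects exist.
\begin{enumerate}
\item[(i)] A standard Borel probability space $(\Omega,P)$ and fragments
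$\gamma_\omega:E_\omega\to\X$ that are $L(\omega)$-bi-Lipschitz. The function $L$,
the set $E=\{(\omega,t):t\in E_\omega\}$ and the map
$\gamma(\omega,t)=\gamma_\omega(t)$ are Borel.
\item[(ii)] A finite measure $Q\ll P\otimes\Leb$ on $E$ whose image under $\gamma$
is $\mu|_G$.
\end{enumerate}
\end{lemma}

We will smooth a pilot estimate along these fragments. For $0<\epsilon\leq1$, let
$p_\epsilon(y)$ be the average of the labels in $B(y,\epsilon\ell_n(y))$, or $0$
if there are none. By \eqref{eq:ell} and doubling, the number $N_y$ of these
labels has mean at least $1/(C_\epsilon\ell_n^2(y))$, where
$C_\epsilon=\Cdb^{\lceil\log_2(1/\epsilon)\rceil}$. Write
$p_\epsilon-f=\beta+e$, where $e(y)$ is the average of the corresponding $\xi_i$
(zero if $N_y=0$) and $\beta(y)$ depends only on the inputs. For
$\lambda$-Lipschitz $f$ and fixed $\epsilon$, uniformly in $y$,
\begin{align}
 \E\beta^2(y)&\leq\lambda^2\epsilon^2\ell_n^2(y)
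  +\norm{f}_\infty^2\exp(-\E N_y)
  =(\lambda^2\epsilon^2+o(1))\,\ell_n^2(y),\label{eq:pbias}\\
 \E e^2(y)&\leq\E\frac2{N_y+1}\leq\frac2{\E N_y}
  \leq2C_\epsilon\ell_n^2(y).\label{eq:pvar}
\end{align}
In particular,
\begin{equation}\label{eq:base}
 \E\abs{p_1(y)-f(y)}^2\leq(\lambda^2+2+o(1))\,\ell_n^2(y).
\end{equation}
Also, $\E\,e(y)e(y')=0$ when the two balls are disjoint.

The pilot is useless to us at points where $\ell_n$ is much larger than at the
query. The next lemma shows that, for most queries, a fixed fraction of the
surrounding piece of curve avoids this problem. It is important that the fraction
does not depend on the length of the piece.

\begin{lemma}\label{lem:cover}
Let $F\subset[0,1]$ be compact, let $h:F\to(0,1]$ be continuous, and put
\[
 I(t)=\{s\in F:\ \abs{s-t}\leq h(t),\ h(s)\leq2h(t)\}.
\]
For $\delta>0$, the set $A=\{t\in F:\abs{I(t)}<\delta h(t)\}$ has
$\abs{A}\leq3\delta$.
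\end{lemma}
\begin{proof}
Choose $t_1\in A$ with $h(t_1)>\frac12\sup_Ah$, remove from $A$ all points within
$h(t_1)$ of $t_1$, and repeat with what remains. The points removed at step $i$
belong to $I(t_i)$, so they have measure less than $\delta h(t_i)$. For $i<j$ we
have $\abs{t_i-t_j}>h(t_i)\geq(h(t_i)+h(t_j))/3$. The intervals with centers $t_i$
and radii $h(t_i)/3$ are thus disjoint subsets of $[-1/3,4/3]$, and
$\sum_ih(t_i)\leq5/2$. Since $h$ is bounded away from zero, the process exhausts
$A$ in finitely many steps.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:upper}]
Take $S$ and $G$ from Lemma \ref{lem:decomp}. On $S$ we predict with $p_1$. By
\eqref{eq:base}, this contributes at most $(\lambda^2+2+o(1))u(\mu)$ to $R_n(f)$.
It remains to find an estimate on $G$ whose contribution tends to zero. We may
assume $\mu(G)>0$.

\emph{The candidates.} Fix $\delta,\epsilon\in(0,1]$ and $M\geq1$. For
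$(\omega,t)\in E$ write $x=\gamma_\omega(t)$ and $\ell=\ell_n(x)$. Define $I=I(t)$
as in Lemma \ref{lem:cover}, with $F=E_\omega$ and
$h=M\ell_n\circ\gamma_\omega$. Call $(\omega,t)$ \emph{good} if
$L(\omega)\leq1/\delta$ and $\abs{I}\geq\delta M\ell$. Once
$M\norm{\ell_n}_\infty\leq1$, the other pairs have $P\otimes\Leb$ measure at most
$P(L>1/\delta)+3\delta$. By absolute continuity, their $Q$-measure is at most some
$\eta(\delta)$ that does not depend on $n,\epsilon,M$ and tends to $0$ with
$\delta$.

At a good pair we fit a line to the pilot over $I$. Let $m$ and $\varsigma^2$ be
the mean and variance of $s-t$ for $s$ uniform on $I$, and put
\[
 a(s)=\frac1{\abs{I}}\paren{1-\frac{m\,(s-t-m)}{\varsigma^2}},\qquad
 \hat f(\omega,t)=\int_Ia(s)\,p_\epsilon(\gamma_\omega(s))\,ds .
\]
Then $\int_Ia=1$ and $\int_Ia(s)(s-t)\,ds=0$. We have
$\varsigma^2\geq\abs{I}^2/12$ and $\abs{m(s-t-m)}\leq2M^2\ell^2$. With
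$\Lambda=25/\delta^2$, this gives
\[
 \int_I\abs{a}\leq\Lambda,\qquad\sup_I\abs{a}\leq\frac{\Lambda}{\delta M\ell}.
\]
At the other pairs put $\hat f(\omega,t)=p_1(x)$. Let $(Q_x)$ be the
disintegration of $Q$ over $\gamma$. The candidate estimate on $G$ is
$f_n^{\delta,\epsilon,M}(x)=\int\hat f\,dQ_x$.

\emph{Their risk.} At a good pair, $\hat f(\omega,t)-f(x)=D_1+D_2+D_3$, where
\[
 D_1=\int_Ia\cdot(f\circ\gamma_\omega-f(x)),\qquad
 D_2=\int_Ia\cdot\beta\circ\gamma_\omega,\qquad
 D_3=\int_Ia\cdot e\circ\gamma_\omega .
\]
Set $D_1=0$ at the other pairs. We always have
$\abs{D_1}/\ell\leq\Lambda\lambda M/\delta$. The Lipschitz function
$f\circ\gamma_\omega$, extended to $\real$, is differentiable at almost every $t$.
At such a point the weights cancel the linear term, so $D_1/\ell\to0$ as
$n\to\infty$. Since $Q\ll P\otimes\Leb$, bounded convergence gives
$\int D_1^2\ell^{-2}dQ\to0$.

On $\gamma_\omega(I)$ we have $\ell_n\leq2\ell$. By \eqref{eq:pbias} and
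Minkowski's inequality,
$\E D_2^2\leq4\Lambda^2(\lambda^2\epsilon^2+o(1))\ell^2$. The pilot balls at
$\gamma_\omega(s)$ and $\gamma_\omega(s')$ are disjoint when
$\abs{s-s'}>4\ell/\delta$. For the remaining $s,s'$, \eqref{eq:pvar} bounds the
covariance of the two noise terms by $8C_\epsilon\ell^2$. Hence
\[
 \E D_3^2\leq\Lambda\cdot\frac{\Lambda}{\delta M\ell}\cdot\frac{8\ell}{\delta}
 \cdot8C_\epsilon\ell^2=\frac{64\Lambda^2C_\epsilon}{\delta^2M}\,\ell^2 .
\]
We use \eqref{eq:base} at the pairs that are not good, and Jensen's inequality for
$Q_x$, to obtain
\begin{equation}\label{eq:cand}
 \limsup_n\E\int_G\frac{(f_n^{\delta,\epsilon,M}-f)^2}{\ell_n^2}\,d\mu
 \leq(\lambda^2+2)\eta(\delta)+12\Lambda^2\lambda^2\epsilon^2
 +\frac{192\Lambda^2C_\epsilon}{\delta^2M}.
\end{equation}
The right side can be made arbitrarily small by choosing rational $\delta$, then
$\epsilon$, then $M$.

\emph{Selection.} Let $W_n=\sup_G\ell_n^{-2}$. We claim that $W_n/n\to0$. By
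\eqref{eq:ell}, $W_n/n\leq\sup_{x\in G}\mu(B(x,\ell_n(x)))$. If this does not tend
to zero, then by compactness some sequence $x_i\in G$ converges to an atom $x$ of
$\mu$. Fragments are injective, so by (ii) of Lemma \ref{lem:decomp} no point of
$G$ is an atom, and $x_i\neq x$. By doubling, the balls $B(x_i,\rho(x_i,x)/2)$
have mass at least $\mu(\{x\})/\Cdb$. But they lie in the sets
$B(x,2\rho(x_i,x))\setminus\{x\}$, whose masses tend to zero. This contradiction
proves the claim.

Enumerate the rational triples $(\delta,\epsilon,M)$, and let
$J=b=\lfloor(n/W_n)^{1/4}\rfloor$, which tends to infinity. Compute the first $J$
candidates on $\lceil n/2\rceil$ samples and clip them to $[-b,b]$. Clipping does
not increase the loss once $b\geq\norm{f}_\infty$. Select one of them by Lemma
\ref{lem:holdout} on the remaining samples, with $w=\mathbf{1}_G\ell_n^{-2}$. The
remainder in that lemma tends to zero. By \eqref{eq:ell},
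$\norm{\cdot}_n^2\leq2\norm{\cdot}_{\lceil n/2\rceil}^2$. So the contribution of
$G$ to $R_n(f)$ has limit superior at most four times the infimum of the right
side of \eqref{eq:cand}, which is zero.
\end{proof}

\subsection{When $k$-NN regression beats the minimax rate}
From now on $\mu$ is $d$-regular on $\X\subset\real^D$, and Lipschitz functions
are extended to $\real^D$ with the same constant. We write $P_H$ for the
orthogonal projection onto a subspace $H$, and
\[
 r=n^{-1/(2+d)},\qquad s=(k/n)^{1/d},\qquad C_*=(4C_\mu)^{1/d}.
\]
Note that $nr^d=r^{-2}$. If $n\geq2$ and $C_*s\leq1$, then $B(x,C_*s)$ contains on
average at least $2k$ of the points $X_2,\ldots,X_n$. By Chernoff's bound,
\begin{equation}\label{eq:chernoff}
 \mathbb{P}\paren{B(x,C_*s)\text{ contains fewer than $k$ of }X_2,\ldots,X_n}
 \leq e^{-k/4}.
\end{equation}

Alberti and Marchese \cite{AM} attach to $\mu$ a Borel field of subspaces
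$V(x)\subset\real^D$, its \emph{decomposability bundle}. We use only the following
properties.
\begin{enumerate}
\item[(V1)] Every Lipschitz function is differentiable along $V(x)$ at
$\mu$-almost every $x$ \cite[Theorem 1.1]{AM}.
\item[(V2)] The restriction of $\mu$ to $\{x:V(x)=\{0\}\}$ is concentrated on a
purely $1$-unrectifiable set. If $\mu$ is $d$-rectifiable, then $V(x)$ is almost
everywhere its approximate tangent plane \cite[Proposition 2.9]{AM}.
\item[(V3)] For almost every $x$, every vague limit of the measures
$A\mapsto t^{-d}\mu(x+tA)$ along a sequence $t\to0$ is the product of Lebesgue
measure on $V(x)$ and a measure on $V(x)^\perp$ \cite[Proposition 2.9]{DM}. If
$\mu$ is $d$-rectifiable, these limits are supported on $V(x)$
\cite[Theorem 16.5]{Ma}.
\item[(V4)] Let $0<\theta\leq1/4$, and let $v$ be a unit vector with
$|P_{V(x)}v|\leq\theta$ on a Borel set $A$. For every $\zeta>0$ there is
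$\psi\in C^1(\real^D)$ with $\abs{\psi}\leq\zeta$ and $\abs{\nabla\psi}\leq2$
everywhere, and with $\abs{\nabla\psi-v}\leq2\theta$ on $A$ outside a set of
$\mu$-measure at most $\zeta$ (\cite[Lemmas 4.12 and 7.5]{AM}; see also
\cite[Lemma 3.5]{DMM}).
\end{enumerate}

\begin{lemma}\label{lem:blowup}
Let $f$ be $\lambda$-Lipschitz, let $a\geq1$, and let $k=k_n$ satisfy
$a\leq kr^2\leq2a$ for large $n$.
\begin{enumerate}
\item[(a)] If $\mu$ is $d$-rectifiable, then
$\limsup_nr^{-2}\,\E\norm{f_{n,k}-f}^2\leq\kappa/a$.
\item[(b)] Let $M\geq1$, and let unit fields $v_n$ converge almost everywhere to a
field $v$ with $v(x)\in V(x)$. Then
$\limsup_nr^{-2}\,\E\|f_{n,k}^{v_n,M}-f\|^2\leq\kappa/a+\lambda^2(2aC_\mu/M)^{2/d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We treat both cases together, with $M=1$ in (a). The noise contributes at most
$\kappa/k\leq\kappa r^2/a$ to the risk. The rest is $\E\norm{B_n}^2$, where
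$B_n(x)=\sum_iw_i(x)(f(X_i)-f(x))$. Stretched distances lie between $1/M$ and $1$
times Euclidean ones. So by \eqref{eq:chernoff},
$\abs{B_n(x)}\leq\lambda MC_*s$ outside an event of probability
$e^{-k/4}=o(s^2)$, and on that event $\abs{B_n(x)}\leq\lambda$. Also
$s^d\leq2ar^d$. By bounded convergence it suffices to prove, for almost every $x$,
that
\begin{equation}\label{eq:goal}
 \abs{B_n(x)}/s\leq o_P(1)\ \text{ in case (a)},\qquad
 \abs{B_n(x)}/s\leq\lambda(C_\mu/M)^{1/d}+o_P(1)\ \text{ in case (b)}.
\end{equation}

Fix $x$ at which (V1) and (V3) hold, $V=V(x)\neq\{0\}$, and the maps
$T_n=T_{v_n(x),M}$ converge to $T=T_{v(x),M}$. In case (a) these maps are the
identity. Every subsequence has a further subsequence along which the measures
$s^{-d}\mu(x+s\,\cdot)$ converge vaguely to some $\nu$, and it is enough to prove
\eqref{eq:goal} along it.

By regularity, $\nu(B(0,t))\geq t^d/C_\mu$ for all $t>0$. By (V3), $\nu$ gives no
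mass to spheres around $0$, the function $t\mapsto\nu(B(0,t))$ is continuous and
strictly increasing, and $\nu$ is unchanged when the $V$-component is negated. The
map $T$ fixes $V^\perp$ and acts on $V$ with determinant $1/M$, so it sends $\nu$
to $M\nu$. Define $t_0$ by $M\nu(B(0,t_0))=1$. Then $t_0\leq(C_\mu/M)^{1/d}$.

Put $y_i=T_n(X_i-x)/s$. The mean of the random measure
$k^{-1}\sum_i\delta_{y_i}$ converges vaguely to $M\nu$. Its integral against a
bounded function of compact support has variance $O(1/k)$. So it converges to
$M\nu$ in probability, and the $k$-th smallest $\abs{y_i}$ converges to $t_0$. The
kernel is monotone and spheres are $\nu$-null. It follows that
$\sum_iw_i\delta_{y_i}$ converges weakly, in probability, to the probability
measure $\bar\nu$ proportional to $K(\abs{y}/t_0)\,\nu(dy)$. By symmetry,
$\int P_Vy\,d\bar\nu=0$.

Let $Df$ be the derivative of $f$ at $x$ along $V$. For $h\in\real^D$,
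\[
 \abs{f(x+h)-f(x)-Df(P_Vh)}\leq\lambda\abs{P_{V^\perp}h}+o(\abs{h}).
\]
Apply this to $h=sT_n^{-1}y_i$ and average with the weights $w_i$. Since $T$
commutes with $P_V$, the linear term is $o_P(s)$. Therefore
$\abs{B_n(x)}/s\leq\lambda\int\abs{P_{V^\perp}y}\,d\bar\nu+o_P(1)$. The integral
is at most $t_0$, and in case (a) it vanishes by (V3).
\end{proof}

\begin{proof}[Proof of Theorems \ref{theo:knn}(a) and \ref{theo:stretch}]
Both procedures compare $O(\ln^3n)$ candidates. By Lemma \ref{lem:holdout} with
$w=1$, their risk for large $n$ is at most twice that of the best candidate, plus
$O(n^{-1}\ln^5n)=o(r^2)$. For every $a$, some power of two is an admissible $k$ in
Lemma \ref{lem:blowup}. If $\mu$ is $d$-rectifiable, apply part (a) and let
$a\to\infty$. This gives both claims of Theorem \ref{theo:knn}(a).

If $u(\mu)=0$, then $V(x)\neq\{0\}$ almost everywhere by (V2). Choose a Borel unit
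field $v(x)\in V(x)$ and a sequence from the list that converges to it almost
everywhere. By repeating terms, we may arrange that its $n$-th term has index at
most $\ln n$ for large $n$. Apply part (b), let $M\to\infty$, and then let
$a\to\infty$.
\end{proof}

For the converse, we first find a set with fewer than $d$ directions of
differentiability. The next lemma follows directly from known theorems.

\begin{lemma}\label{lem:dim}
If $\dim V(x)\geq d$ almost everywhere, then $\mu$ is $d$-rectifiable.
\end{lemma}
\begin{proof}
Let $m=\lceil d\rceil$. By Fubini's theorem, almost every $m$-plane $H$ satisfies
$P_HV(x)=H$ for almost every $x$. Let $\psi$ be a Lipschitz function on such a
plane. By (V1) applied to $\psi\circ P_H$, it is differentiable almost everywhere
for the image of $\mu$ under $P_H$. A measure on $\real^m$ for which all Lipschitz
functions are almost everywhere differentiable is absolutely continuous
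\cite[Theorem 1.14]{DR}. So this image measure is absolutely continuous.

By regularity $\Hs^d(\X)<\infty$. If $d<m$, then $P_H\X$ is Lebesgue null, which
is impossible. Hence $d=m$. By the Besicovitch--Federer theorem
\cite[Theorem 18.1]{Ma}, the purely $d$-unrectifiable part of $\X$ projects to a
null set in almost every $H$. That part therefore has no $\mu$-mass.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:knn}(b)]
By Lemma \ref{lem:dim} there are an integer $m<d$ and a Borel set $G\subset\X$
with $\mu(G)>0$ on which $\dim V=m$. Below, positive constants depend only on
$D$, $\mu$, $G$ and the kernel. Let
\[
 \F_0=\Big\{f\in C^1(\real^D):\ \abs{\nabla f}\leq2\text{ everywhere},\ \
 \mu\big(G\cap\{\abs{\nabla f}<1\}\big)>\mu(G)/2\Big\},
\]
and let $\F$ be its closure under uniform convergence on $\X$. This is a nonempty
complete space of Lipschitz functions. We will find $c>0$ with the following
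property: for each $f\in\F_0$ and all large $n$, there is $g$ with
$\norm{g}_\infty=O(r)$ and $f+g\in\F$, such that the risk of $f_{n,k}$ at $f+g$
exceeds $cr^2$ for every $k$. For each $N$, the members of $\F$ at which all these
risks exceed $cr^2$ for some $n\geq N$ then form a dense open set. Baire's theorem
completes the proof.

\emph{Step 1: thin tubes.} Fix $f\in\F_0$. For $\theta\leq1/4$ small enough, there
are finitely many disjoint compact sets $G_i\subset G$, of total mass more than
$\mu(G)/2$, and $m$-planes $H_i$, such that
\[
 \abs{\nabla f(x)}<1-\theta\quad\text{and}\quad
 \|P_{V(x)}-P_{H_i}\|_{\mathrm{op}}\leq\theta\qquad(x\in G_i).
\]
Choose smooth cutoffs $\chi_i:\real^D\to[0,1]$, equal to $1$ near $G_i$, with
disjoint compact supports in $\{\abs{\nabla f}<1\}$. Let $q=D-m\geq1$, and let
$\pi_i:\real^D\to\real^q$ give the coordinates along an orthonormal basis of
$H_i^\perp$. Fix a smooth $\phi:\real^q\to[0,c_0]$ that vanishes outside
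$B(0,1/3)$, equals $c_0>0$ on $B(0,1/4)$, and has
$\abs{\nabla\phi}\leq1/(4\sqrt q)$. For $z$ in a translate $Z_i$ of
$\mathbb{Z}^q$, and $j=(i,z)$, let
\[
 g_j(x)=r\,\chi_i(x)\,\phi(\pi_i(x)/r-z),\qquad
 g_\sigma=\sum_j\sigma_jg_j,\qquad\sigma_j\in\{-1,1\}.
\]
Finitely many $g_j$ are nonzero, and their supports $U_j$ are disjoint. By
averaging over translates, we may choose the $Z_i$ so that the sets
$\{g_j=c_0r\}$ have total mass at least a constant $c_1$.

Each $U_j$ lies within distance $r$ of an affine $m$-plane. For $t\geq r$, the set
$U_j\cap B(x,t)$ is thus covered by $C(t/r)^m$ balls of radius $r$, and
\begin{equation}\label{eq:tube}
 \mu(U_j\cap B(x,t))\leq C\,t^mr^{d-m}.
\end{equation}

\emph{Step 2: $f+g_\sigma\in\F$ for every $\sigma$, when $n$ is large.} Apply (V4)
on $G_i$ to each basis vector of $H_i^\perp$, and subtract the resulting functions
from the coordinates of $\pi_i$. This gives a map $\tilde\pi_i$ within
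$\sqrt q\,\zeta$ of $\pi_i$. Its derivative has norm at most $3\sqrt q$
everywhere, and at most $2\theta\sqrt q$ on $G_i$ outside a set of mass $q\zeta$.

Define $\tilde g_\sigma$ with $\tilde\pi_i$ in place of $\pi_i$. It is supported
in $\{\abs{\nabla f}<1\}$, and
$\abs{\nabla\tilde g_\sigma}\leq3/4+c_0r\max_i\norm{\nabla\chi_i}_\infty\leq1$ for
large $n$. On the $G_i$, outside the exceptional sets,
$\abs{\nabla\tilde g_\sigma}\leq\theta/2$. Hence $f+\tilde g_\sigma\in\F_0$ for
small $\zeta$. As $\zeta\to0$ with $n$ fixed, $\tilde g_\sigma\to g_\sigma$
uniformly.

\emph{Step 3: large $k$ has large bias.} Suppose $k\geq r^{-2}$, so that
$r\leq s\leq1$. At a target $h$, the mean of $f_{n,k}(x)$ is
\[
 (A_kh)(x)=\int\alpha(x,y)h(y)\,d\mu(y),\qquad
 \alpha(x,y)=n\,\E[w_1(x)\mid X_1=y].
\]
We have $w_1\leq\kappa/k$. If $\abs{x-y}>C_*s$, then $w_1$ vanishes outside the
event in \eqref{eq:chernoff}. Since $ne^{-k/4}\leq1$ for large $n$,
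\[
 \alpha(x,y)\leq\kappa s^{-d}\,\mathbf{1}\{\abs{x-y}\leq C_*s\}+\kappa .
\]
This has two consequences. First, $\int\alpha(x,y)\,d\mu(x)\leq C$. As
$\alpha(x,\cdot)$ is a probability density, Jensen's inequality gives
$\norm{A_kh}\leq C\norm{h}$. Second, \eqref{eq:tube} gives
$A_k\mathbf{1}_{U_j}\leq C(r/s)^{d-m}$. Since $m<d$ and $(s/r)^d=kr^2$, there is a
constant $k_0\geq1$ such that $A_k\mathbf{1}_{U_j}\leq1/2$ whenever
$k\geq k_0r^{-2}$.

Fix such a $k$. Then $g_j-A_kg_j\geq c_0r/2$ on $\{g_j=c_0r\}$. Let
$\Phi_k(\sigma)=\norm{(\mathrm{Id}-A_k)(f+g_\sigma)}$. For independent uniform
signs,
\[
 \E_\sigma\Phi_k^2\geq\sum_j\norm{g_j-A_kg_j}^2\geq c_2^2r^2,
 \qquad c_2=c_0\sqrt{c_1}/2 .
\]
As a function of a real vector $\sigma$, $\Phi_k$ is convex. The $U_j$ are
disjoint, so by \eqref{eq:tube} with $t=1$ it is Lipschitz with constant
\[
 L\leq C\max_j\norm{g_j}\leq C'r^{1+(d-m)/2}.
\]
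By Talagrand's inequality \cite{T}, a convex $L$-Lipschitz function of uniform
signs deviates from its median by more than $t$ with probability at most
$4\exp(-t^2/(16L^2))$. In particular $\Phi_k$ is within $8L$ of its median in root
mean square, so the median is at least $c_2r-8L$. For large $n$ we get
\[
 \mathbb{P}_\sigma(\Phi_k\leq c_2r/2)\leq4\exp\big(-c_3r^{-(d-m)}\big)<1/n .
\]
By a union bound, a single $\sigma$ has $\Phi_k(\sigma)>c_2r/2$ for all
$k\geq k_0r^{-2}$. Take $g=g_\sigma$. By Jensen's inequality the risk of $f_{n,k}$
at $f+g$ is at least $\Phi_k^2(\sigma)>c_2^2r^2/4$.

\emph{Step 4: small $k$ has large variance.} Let $k<k_0r^{-2}$ and $x\in\X$. Let
$N_x$ be the number of samples within $(2C_\mu k_0)^{1/d}r$ of $x$. For large $n$
its mean lies between $2k_0r^{-2}$ and $2C_\mu^2k_0r^{-2}$. By Chebyshev's
inequality, $k\leq N_x\leq3C_\mu^2k_0r^{-2}$ with probability at least $1/2$. On
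this event at most $N_x$ weights are nonzero, so $\sum_iw_i^2(x)\geq1/N_x$.
Whatever the target, the risk is therefore at least $r^2/(6C_\mu^2k_0)$.
\end{proof}

\section{Final remark}
Theorem \ref{theo:knn}(b) concerns a value of $k$ that may depend on $f$, $\mu$
and $n$, but not on the query or the sample. It does not address local choices of
$k$. We also leave open whether, on general doubling spaces, the bound of Theorem
\ref{theo:upper} can be attained from the labels and pairwise distances alone.
Such a method would have to discover the curves from the sample, as stretched
$k$-NN does in $\real^D$.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:holdout}}
Let $\Delta_j=g_j-f$ and
$Z_j=N^{-1}\sum_iw(X_i)\big(\Delta_j^2(X_i)-2\xi_i\Delta_j(X_i)\big)$. Then
$\hat\jmath$ minimizes $Z_j$, we have $\E Z_j=L_j$, and
\[
 \mathrm{Var}\,Z_j\leq\frac1N\int w^2(\Delta_j^4+4\Delta_j^2)\,d\mu
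 \leq\frac{8Wb^2}{N}L_j .
\]
If $L_j>0$, then $L_j-2Z_j\leq(L_j-Z_j)^2/L_j$. If $L_j=0$, then $Z_j=0$ almost
surely. So for any fixed index $j_0$,
\[
 L_{\hat\jmath}\leq2Z_{j_0}+\sum_{j:\,L_j>0}(L_j-Z_j)^2/L_j .
\]
Take expectations. \qed

\section{Proof of Lemma \ref{lem:flat}}
Charge a step from $x$ to $y$ the cost $\rho(x,y)/2$ if the pair is $\tau$-near
$S$, and $\rho(x,y)$ otherwise. Let $\rho_\tau(x,y)$ be the infimum of the total
cost over finite chains from $x$ to $y$. This is a metric with
$\rho/2\leq\rho_\tau\leq\rho$, and it increases as $\tau$ decreases.

We claim that $\rho_\tau\to\rho$ pointwise as $\tau\to0$. By Dini's theorem the
convergence is then uniform, so $\rho-\rho_\tau\leq\eta$ for some $\tau$. The
function $f_1(x)=\min_y(f(y)+\rho_\tau(x,y))$ is $1$-Lipschitz for $\rho_\tau$ and
satisfies $f-\eta\leq f_1\leq f$, as required.

Suppose the claim fails at $x,y$. Then there are $a>0$, $\tau_j\to0$, and chains
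from $x$ to $y$ whose $\tau_j$-cost is at most $\rho(x,y)-a$. Their lengths are at
most $2$. Embed $\X$ isometrically in a Banach space; its closed convex hull is
compact. Joining consecutive points by segments turns the $j$-th chain into a
$1$-Lipschitz path $\gamma_j$ on $[0,2]$ in this hull. The half-price segments lie
within $\tau_j$ of $S$, and the other segments have total length at most
$\rho(x,y)-a$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly
to a $1$-Lipschitz path $\gamma$ from $x$ to $y$.

Let $F=\gamma^{-1}(S)$, and let $J$ be a finite union of disjoint compact
intervals in $[0,2]\setminus F$. The set $\gamma(J)$ is at positive distance from
$S$. So for large $j$, the restriction of $\gamma_j$ to $J$ meets no half-price
segment, and has length at most $\rho(x,y)-a$. Length is lower semicontinuous, so
the same bound holds for $\gamma$ on $J$. By exhaustion it holds for $\gamma$ on
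$[0,2]\setminus F$.

On the other hand $\Hs^1(\gamma(F))=0$, because $S$ is purely $1$-unrectifiable.
Thus $\Hs^1(\gamma([0,2]))\leq\rho(x,y)-a$. This is impossible, since the distance
to $x$ is $1$-Lipschitz and maps $\gamma([0,2])$ onto a set containing
$[0,\rho(x,y)]$. \qed

\section{Proof of Lemma \ref{lem:decomp}}
We use the Glicksberg--K\"onig--Seever theorem \cite[Theorem 9.4.4]{R}: if
$\mathcal{K}$ is a nonempty weak$^*$ compact convex set of probability measures on
$\X$, then there are $\nu\in\mathcal{K}$ and a Borel set $S'$, null for every
member of $\mathcal{K}$, such that $\mu|_{\X\setminus S'}\ll\nu$.

For an integer $L\geq1$, let $\Omega_L$ be the set of probability measures
$\omega$ on $[0,1]\times\X$ with two properties. The first marginal $\omega_1$ is
at most $L\cdot\Leb$, and any two points $(s,x),(t,y)$ of the support satisfy
\[
 \abs{s-t}/L\leq\rho(x,y)\leq L\abs{s-t}.
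\]
Both properties pass to weak$^*$ limits, so $\Omega_L$ is compact. The support of
$\omega\in\Omega_L$ is the graph of a fragment $\gamma_\omega$. Put
$\Omega=\bigcup_L\Omega_L$, and let $L(\omega)$ be the least $L$ with
$\omega\in\Omega_L$. The set $\{(\omega,t,x):(t,x)\in\mathrm{supp}\,\omega\}$ is
Borel and is the graph of $\gamma$. By the Lusin--Souslin theorem, $E$ and
$\gamma$ are Borel.

If $\Omega_L$ is empty, put $S_L=\X$. Otherwise, the second marginals of mixtures
of members of $\Omega_L$ form a compact convex set. The theorem gives a set $S_L$
that is null for all of them, and a mixing measure $P_L$ whose marginal $\nu_L$
satisfies $\mu|_{\X\setminus S_L}\ll\nu_L$. Let $S=\bigcap_LS_L$ and
$G=\X\setminus S$. If a fragment has a domain of positive measure, then normalized
Lebesgue measure on that domain, lifted to the graph, belongs to some $\Omega_L$.
Hence $S$ is purely $1$-unrectifiable.

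Suppose $\mu(G)>0$. Let $P$ be a convex combination of all the $P_L$ with positive
coefficients, and let $Q_0(d\omega,dt)=P(d\omega)\,\omega_1(dt)$. Then
$Q_0\ll P\otimes\Leb$. The image $\nu$ of $Q_0$ under $\gamma$ is the same
combination of the $\nu_L$, so $\mu|_G\ll\nu$. Take $Q$ to have density
$(d\mu|_G/d\nu)\circ\gamma$ with respect to $Q_0$. \qed

\end{document}
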